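# Quantization of Circular Additive Noise Models and the Causal Structures It Creates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer modular acyclic additive noise (IMAN) model is applied to angles by cutting the circle into $m$ bins. We determine which causal graphs this step can create. Assign an arbitrary acyclic graph to each of finitely many primes. We construct one identifiable analytic model, a random walk on the circle, whose quantization at each of these primes is exactly an identifiable IMAN with the assigned graph. Conversely, no positive $C^1$ density yields an identifiable IMAN with an edge at infinitely many primes. For two variables, $Y=X+e$ with any centered von Mises noise can be reversed exactly at all levels $2,\dots,M$ at once. We also prove that a smooth identifiable bivariate model lies at distance of exact order $1/m$ or $1/m^2$ from the IMANs with the true direction.

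## 1. Introduction

Let $X_1,\dots,X_d$ take values in $\mathbb Z_m$ or in the circle $\mathbb T=\mathbb R/\mathbb Z$. The additive noise principle accepts this order of the variables if

$$X_i=f_i(X_1,\dots,X_{i-1})+e_i\qquad(i=1,\dots,d), \tag{1}$$

with $e_i$ independent of $(X_1,\dots,X_{i-1})$. Equivalently, the conditional laws of each variable given its predecessors are translates of one another. We call such an order *valid*.

A valid order defines a directed acyclic graph (DAG). The parents of $X_i$ form the smallest set of predecessors that determines its conditional law. This set is unique if the law is positive or $d=2$. A law is *identifiable with graph $G$* if it has a valid order and all valid orders give $G$. A law on $\mathbb Z_m^d$ with a valid order is an *IMAN*.

Suzuki, Inazumi, Washio and Shimizu [1] study the identifiability of IMANs and give an algorithm that recovers the graph. They apply it to body orientation angles cut into three bins. Its cost grows like $m^d$, and they suggest keeping $m$ small by quantizing coarsely. It is therefore natural to ask whether the guarantees extend from the bins to the angles. One might hope for a conditional guarantee at least: if the quantized data are *exactly* an identifiable IMAN, perhaps for several $m$, then its graph is the true one.

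Write $[x]_m=\lfloor mx\rfloor \bmod m$. The *table at level $m$* of a density $w$ on $\mathbb T^d$ is the law $Q_mw$ of $([X_1]_m,\dots,[X_d]_m)$. A *walk* is the model

$$X_1\sim p,\qquad X_i=X_{i-1}+e_i,\quad e_i\sim q_i\quad(i=2,\dots,d) \tag{2}$$

on $\mathbb T$, with $X_1,e_2,\dots,e_d$ independent. This paper gives

1. a necessary and sufficient condition for an assignment of graphs to primes to arise from a smooth positive density: the assignment must be finite, and then a walk realizes it (Theorem 4);
2. bivariate examples that are reversed at every level up to $M$, or whose direction changes as prescribed whenever the level is halved (Theorems 1 and 2); and
3. a sharp lower bound on the distance from a quantized smooth law to the IMANs (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 treat two and several variables, and Section 5 concludes. The longer proofs are in the appendices. Throughout, $\chi(t)=\exp(2\pi\mathrm i t)$ and $\hat u(n)=\int u(t)\chi(-nt)\,dt$.

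## 2. Related Works and Discussion

Additive noise identifiability was developed for real variables in [2, 3, 4]. Peters, Janzing and Schölkopf [5] introduced the modular model, named discretized wind direction as an application, and proved generic identifiability. Janzing and Steudel [6] supported the principle for prime moduli by a Kolmogorov complexity argument. Suzuki et al. [1] state a reversibility criterion for injective mechanisms and prime power moduli. These results concern one modulus at a time. We do not rely on them, and verify identifiability directly wherever it is claimed.

It is well known that preprocessing can damage a causal model. Discretization distorts conditional independence tests, and the learned structure can depend on the bins; see the survey [7]. The preprint [8] corrects directional scores for the information lost in ordinal measurements. Additive noise structure can also be lost by hiding a mediator [9] or by temporal aggregation [10].

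These works show that the true model may cease to fit. In our examples a prescribed false model fits exactly and uniquely, so no test based on that table can expose it. Kelly and Mayo-Wilson [11] showed that causal conclusions can flip repeatedly as the sample grows. Our flips occur in the exact probabilities, as the resolution changes. We know of no earlier characterization of the possible patterns, and no earlier lower bound like Theorem 3.

Three ingredients are classical. Producing arbitrary outcomes from a surjective linear map near a neutral point follows Saari's approach to voting paradoxes [12]. An exponential variable has independent integer and fractional parts [13]. The term $1/(12m^2)$ in Appendix E is of the kind found in Sheppard's corrections for grouped data.

## 3. Analysis on Bi-variate Quantization

We begin with a case that can be checked by hand.

**Example 1 ($m=3$).** Let $X$ have constant density on each of the six arcs $[j/6,(j+1)/6)$, with masses $(5,2,2,2,1,4)/16$. Let $Y=X+e$, with $e$ uniform on $[0,1/6]$. Given $Y=y$, the law of $X$ is uniform on an arc if $2/6<y<4/6$, but not if $1/6<y<2/6$. So the model is identifiable with graph $X\to Y$.

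Now use three bins. The noise never moves a point out of its bin from the first half, and does so with probability $1/2$ from the second half. With rows indexed by $[X]_3$, the table is

$$\frac1{16}\begin{pmatrix}6&1&0\\0&3&1\\2&0&3\end{pmatrix}.$$

Thus $[X]_3=[Y]_3+h$, where $h$ is independent of $[Y]_3$, $P(h=0)=3/4$ and $P(h=-1)=1/4$. The rows have ratios $6:1$, $3:1$ and $3:2$. The table is therefore identifiable with graph $Y\to X$.

The general construction needs two lemmas, which we state for all $d$.

**Lemma 1 (Identifiability).**

*(a) A walk whose densities $p,q_2,\dots,q_d$ are positive, continuous and non-uniform is identifiable with graph $X_1\to\cdots\to X_d$.*

*(b) On $\mathbb Z_m$, let $P(X=j)\propto\exp(\lambda j)$ for $0\le j<m$, with $\lambda\neq0$. Let $e$ be independent of $X$, with a positive non-uniform law. Then $Y=X+e$ is identifiable with graph $X\to Y$.*

Proof. See Appendix A. ∎

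Call a density on $\mathbb T$ *admissible* if it is positive and real analytic and none of its Fourier coefficients vanishes. For fixed noise densities, let $A_Lp$ be the level $L$ table of the walk (2). The map $A_L$ extends linearly to signed $p$, and the entries of $A_Lp$ sum to $\int p$.

**Lemma 2 (Surjectivity).** *If $q_2,\dots,q_d$ are admissible, then for every $L$ the map $A_L$ sends the real trigonometric polynomials onto the space of all real arrays on $\mathbb Z_L^d$.*

Proof. See Appendix B. ∎

**Theorem 1 (Reversal at all levels up to $M$).** *Let $q$ be an admissible density with $\hat q(n)>0$ for all $n$, and let $M\ge2$. There is a positive trigonometric polynomial density $p$ such that, for independent $X\sim p$ and $e\sim q$,*

1. *the model $Y=X+e$ is identifiable with graph $X\to Y$;*
2. *for every $m=2,\dots,M$, its table is an identifiable IMAN with graph $Y\to X$, of the form $[X]_m=[Y]_m+h$.*

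Proof. See Appendix C. ∎

The hypothesis covers every non-uniform von Mises, wrapped normal and wrapped Cauchy density centered at zero. Agreement among many quantization levels therefore does not certify a direction.

The next theorem is purely discrete. All its models have a prime power modulus, an injective mechanism and a cause with full support, as assumed in [1]. *Halving* a table means merging the values $2j$ and $2j+1$ in both variables.

**Theorem 2 (Arbitrary directions under halving).** *Let $\sigma_1,\sigma_2,\dots$ be any sequence of the two directions. There are tables $T_k$ on $\mathbb Z_{2^k}^2$ such that halving $T_{k+1}$ gives $T_k$, and $T_k$ is an identifiable IMAN with direction $\sigma_k$. Its mechanism is a translation and its cause has full support.*

Proof. See Appendix D. ∎

We now ask what fine quantization does to a fixed smooth law. For use in Section 4 we allow $X\in\mathbb T^k$. Let $w(x,y)$ be a density on $\mathbb T^k\times\mathbb T$. Let $\delta_m$ be the least $\ell^1$ distance from $Q_mw$ to a table of the form

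$$t(j)\,s(v-F(j)),\qquad j\in\mathbb Z_m^k,\ v\in\mathbb Z_m, \tag{3}$$

where $t,s$ are probability vectors and $F:\mathbb Z_m^k\to\mathbb Z_m$ is arbitrary.

**Theorem 3 (Lower bound).** *Let $w$ be positive and $C^1$, and let $p$ be the density of $X$.*

*(i) We have $\liminf m\,\delta_m>0$ unless*

$$w(x,y)=p(x)\,\psi(by-a\cdot x) \tag{4}$$

*for some $a\in\mathbb Z^k$, integer $b\ge1$ and function $\psi$ on $\mathbb T$.*

*(ii) We have $\liminf m^2\delta_m>0$ unless (4) holds with $a\cdot\nabla p\equiv0$.*

Proof. See Appendix E. ∎

**Corollary 1 (Exact rates).** *Let $Y=f(X)+e$ on $\mathbb T$, with $f$ non-constant and $C^1$. Let $X$ and $e$ have positive $C^1$ densities $p$ and $q$, with $q$ non-uniform. Then, as $m\to\infty$,*

$$\delta_m=\begin{cases}\Theta(1/m)&\text{if $f$ is not affine},\\ \Theta(1/m^2)&\text{if $f$ is affine and $p$ is non-uniform},\\ 0&\text{if $f$ is affine and $p$ is uniform}.\end{cases}$$

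Proof. If (4) holds, compare Fourier coefficients in $y$ at a nonzero frequency of $q$. This gives $f'\equiv a/b$, so $f$ is affine and $a\ne0$. The lower bounds now follow from Theorem 3.

Replacing $f$ on each bin by a nearby multiple of $1/m$ changes $w$ by $O(1/m)$ and gives a table of the form (3). This is the first upper bound.

If $f$ is affine, its slope is an integer. Replace $p$ by its histogram $\bar p$. The integer and fractional parts of $mX$ become independent, so the table has the form (3). On a bin $I_j$ with center $x_j$,

$$\int_{I_j}(p-\bar p)\,q(y-f(x))\,dx=\int_{I_j}(p-\bar p)\,\big[q(y-f(x))-q(y-f(x_j))\big]\,dx=O(m^{-3}).$$

Summing over $j$ and integrating over $y$ gives $O(m^{-2})$. For uniform $p$ we have $\bar p=p$. ∎

**Corollary 2.** *If a positive $C^1$ density on $\mathbb T^2$ has exactly one valid order, then only finitely many of its tables are IMANs, in either direction.*

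Proof. Otherwise, after exchanging the variables if necessary, (4) holds with $a=0$ or with $p$ uniform. In both cases both orders are valid. ∎

In particular, Theorem 1 cannot be extended to infinitely many levels.

## 4. Analysis on Multivariate Quantization

For a DAG $G$ with parent sets $\pi(i)$ and for $\varepsilon>0$, define the table

$$T^{m}_{G,\varepsilon}(z)=\prod_{i=1}^d\frac{1+\varepsilon\,\mathbf 1\big[z_i=\sum_{j\in\pi(i)}z_j\big]}{m+\varepsilon},\qquad z\in\mathbb Z_m^d. \tag{5}$$

Its mechanisms are injective in each parent, and its noise is positive with a unique mode.

**Lemma 3.** *For $m\ge2$, the table (5) is an identifiable IMAN with graph $G$.*

Proof. Suppose that $i$ has $c\ge1$ children, so that $c+1$ factors involve $z_i$. Consider the ratio of the largest to the smallest conditional probability of $z_i$ given all other variables. If these are all zero, the ratio is $(1+\varepsilon)^{c+1}$.

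Now change one child to $1$. The factor of $i$ peaks only at $z_i=0$, and that child's factor peaks only at $z_i=1$. The ratio is then at most $(1+\varepsilon)^c$, so the two conditional laws are not translates.

Hence the last variable in a valid order is childless. Summing it out leaves a table of the same form. By induction, the valid orders are exactly the topological orders of $G$. Each gives the graph $G$, because the $i$th factor depends on every parent of $i$. ∎

The proof also shows that the sink removal algorithm of [1], run on the exact probabilities (5), returns $G$.

**Lemma 4 (A walk with a uniform table).** *For all $L$ and $d$ there are admissible $q_2,\dots,q_d$ such that the walk with uniform $X_1$ has the uniform table at level $L$.*

Proof. See Appendix B. ∎

For a density $w$ and a prime $m$, put $\Gamma_w(m)=G$ if $Q_mw$ is an identifiable IMAN whose graph $G$ has at least one edge. Otherwise leave $\Gamma_w(m)$ undefined.

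**Theorem 4 (Necessary and sufficient condition).** *Let $d\ge2$. Let $\Gamma$ assign to each member of a set $\mathcal P$ of primes a DAG on $\{1,\dots,d\}$ with at least one edge. The following are equivalent.*

1. *$\Gamma=\Gamma_w$ for some positive $C^1$ density $w$ on $\mathbb T^d$.*
2. *$\mathcal P$ is finite.*
3. *$\Gamma=\Gamma_w$ for a walk $w$ that has positive analytic densities and is identifiable with graph $X_1\to\cdots\to X_d$.*

Proof. See Appendix F. ∎

**Example 2 ($d=5$).** A single walk of five angles can appear as the reversed chain with two bins, as four independent causes of $X_1$ with three bins, and as any chosen complete DAG with five bins. Each fit is exact and identifiable.

Smoothness cannot be dropped from condition 1. The density $w_\lambda$ in Appendix C is analytic apart from one jump, and its tables are identifiable IMANs with an edge at all large levels.

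Theorem 4 uses small $\varepsilon$, so its false edges are weak. At a single level, expanding mechanisms make them as strong as we like.

**Proposition 1.** *Every positive table $T$ on $\mathbb Z_m^d$ is the level $m$ table of an identifiable model $X_i=mX_{i-1}+e_i$ with wrapped normal noise and a positive trigonometric polynomial density for $X_1$.*

Proof. Without noise, $[X_i]_m$ is the $i$th base $m$ digit of $X_1$. For $z\in\mathbb Z_m^d$, take a positive trigonometric polynomial density $b_z$ concentrated near the midpoint of the interval with digits $z$. Let $B$ be the matrix whose column $z$ is the table obtained from $X_1\sim b_z$.

As the concentration grows and the noise variance tends to zero, $B$ tends to the identity. Eventually $c=B^{-1}T$ is a positive probability vector, and $p=\sum_z c_zb_z$ is non-uniform and has table $T$. Identifiability follows as in Appendix A, with $t\mapsto q_{i+1}(mt)$ in place of $q$ and $x_{i+1}=my$. ∎

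## 5. Discussion and Conclusion

Identifiability of an IMAN does not transfer to the angles from which its table was made. This remains so for analytic densities, identity mechanisms, exact fits and agreement across many levels. Over the primes, the only constraint on the graphs found in a smooth positive law is that they occur at finitely many levels. A theory for quantized angles must therefore tolerate misfit, and Corollary 1 gives the exact order of the tolerance needed for two variables.

Theorems 1 and 4 are perturbative, and we give no bound on the sample size at which their false graphs become visible. Example 1 and Proposition 1 show that the effect can be large at a single level. We make no claim about the correctness of the empirical graphs in [1].

Two questions remain open. Which patterns of graphs are possible over all composite levels together? Can a merely continuous positive density show each of the two directions at infinitely many primes?

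## Appendix A. Proof of Lemma 1

First let $d=2$ on $\mathbb T$, and write $q=q_2$. Put $\alpha=\log p$ and $\beta(t)=\log q(-t)$. Up to an additive constant, the log density of $X$ given $Y=y$ is $\alpha(x)+\beta(x-y)$. Suppose that these laws are translates by $g(y)$ of one law. Then there are constants $c_n$ such that, for $n\neq0$ and almost every $y$,

$$\hat\alpha(n)+\hat\beta(n)\chi(-ny)=c_n\,\chi(-ng(y)). \tag{6}$$

The right side has constant modulus, so $\hat\alpha(n)\hat\beta(n)=0$.

Choose nonzero $n,l$ with $\hat\alpha(n)\ne0$ and $\hat\beta(l)\ne0$. By (6), both $ng(y)$ and $l(g(y)-y)$ are almost everywhere constant in $\mathbb T$. Then so is $nly$, which is false.

For general $d$ and $i<d$, the density of $X_i$ given all other variables is proportional to $q_i(x-x_{i-1})\,q_{i+1}(x_{i+1}-x)$, where $q_1=p$ and $x_0=0$. By the bivariate case, these laws are not translates as $x_{i+1}$ varies. Thus every valid order ends with $X_d$, and induction gives (a).

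On $\mathbb Z_m$, the discrete form of (6) shows that $\operatorname{Re}\big(\overline{\hat\alpha(n)}\hat\beta(n)\chi(-ny/m)\big)$ is constant in $y$. It has mean zero, so it vanishes. This again gives $\hat\alpha(n)\hat\beta(n)=0$; when $2n=0$, use that both coefficients are real.

In (b), $\hat\alpha(n)\neq0$ for all $n\ne0$, since $\sum_{j=0}^{m-1}j\omega^j=m/(\omega-1)$ for every $m$th root of unity $\omega\ne1$. So $\beta$ would be constant, contrary to the assumption. ∎

## Appendix B. Proofs of Lemmas 2 and 4

We identify functions that agree almost everywhere. Let $I_j=[j/L,(j+1)/L)$ and

$$K_iu(x)=\int u(x+t)\,q_i(t)\,dt.$$

The operator $K_i$ multiplies $\hat u(n)$ by $\hat q_i(-n)$. If $q_i$ is admissible, then $K_i$ is injective and maps bounded functions to analytic functions.

For a real array $\Phi$ on $\mathbb Z_L^{d-i+1}$, put

$$H_i\Phi(x)=E\big[\Phi([X_i]_L,\dots,[X_d]_L)\mid X_i=x\big].$$

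This depends only on $q_{i+1},\dots,q_d$. Writing $\Phi_j=\Phi(j,\cdot)$, we have

$$H_{i-1}\Phi=K_iH_i\Phi_j\quad\text{on } I_j. \tag{7}$$

**Lemma 2.** The map $H_d$ is injective. Suppose that $H_i$ is injective and $H_{i-1}\Phi=0$. By (7), the analytic function $K_iH_i\Phi_j$ vanishes on $I_j$, hence everywhere. So $\Phi_j=0$ for every $j$. By induction, $H_1$ is injective.

Now $\langle\Phi,A_Lp\rangle=\int p\,H_1\Phi$. If this vanishes for all trigonometric polynomials $p$, then $H_1\Phi=0$ and so $\Phi=0$. Therefore $A_L$ is onto. ∎

**Lemma 4.** The range $V_i$ of $H_i$ is finite dimensional, contains the constants, and is invariant under translation by $1/L$. We choose $q_d,\dots,q_2$ in turn, maintaining two properties:

- (P1) every trigonometric polynomial in $V_i$ is constant;
- (P2) $\int H_i\Phi$ is the average of the entries of $\Phi$, for every $\Phi$.

Both hold for $i=d$, and (P2) for $i=1$ is the lemma. Assume them for some $i\ge2$.

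Let $W$ be the span of the functions $t\mapsto\int_{I_j}u(x+t)\,dx$, for $u\in V_i$ and $j\in\mathbb Z_L$. It is finite dimensional and contains the constants. The derivative of such a function is $u(t+\frac{j+1}L)-u(t+\frac jL)$, which lies in $V_i$. By (P1), $W$ contains no non-constant trigonometric polynomial.

Let $\mathcal B$ be the Banach space of real functions $\eta$ with $\sum_n2^{|n|}|\hat\eta(n)|<\infty$. Its members are analytic, and it contains all real trigonometric polynomials. Let $\mathcal B_W$ be the closed subspace of functions that are $L^2$-orthogonal to $W$.

For $n\ge1$, the functional $\eta\mapsto\int\eta(t)\cos(2\pi nt)\,dt$ is nonzero on $\mathcal B_W$. Otherwise it would be a combination of the finitely many functionals defining $\mathcal B_W$, which would put $\cos(2\pi nt)$ in $W$. By Baire's theorem, some $\eta\in\mathcal B_W$ has $\hat\eta(n)\ne0$ for all $n\neq0$. Scale it so that $|\eta|<1$. Since $1\in W$, the function $q_i=1+\eta$ is an admissible density.

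Orthogonality gives $\int_{I_j}K_iu=L^{-1}\int u$ for $u\in V_i$. With (7), this proves (P2) for $i-1$.

Finally, suppose that $H_{i-1}\Phi$ is a trigonometric polynomial. By (7) and analyticity, it equals $K_iH_i\Phi_0$ everywhere. No coefficient of $q_i$ vanishes, so $H_i\Phi_0$ is a trigonometric polynomial and hence constant. This proves (P1) for $i-1$. ∎

## Appendix C. Proof of Theorem 1

We first build a backward model whose additive form survives every quantization. Let $Y'$ have density proportional to $\exp(\lambda y)$ on $[0,1)$. Let $X'=Y'-e$ with independent $e\sim q$, and let $w_\lambda$ be the density of $(X',Y')$.

Write $mY'=J+U$ with $J$ an integer and $0\le U<1$. The density factors, so $J$ and $U$ are independent and $P(J=j)\propto\exp(\lambda j/m)$. Therefore

$$[X']_m=[Y']_m+h,\qquad h=\lfloor U-me\rfloor \bmod m,$$

where $h$ is independent of $[Y']_m$ and has a positive law.

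Put $u(x)=\chi([x]_m/m)$. At $\lambda=0$, Parseval's identity gives

$$E\chi(h/m)=E\big[u(Y'-e)\overline{u(Y')}\big]=\sum_n|\hat u(n)|^2\,\hat q(n)>0.$$

By continuity, $h$ is non-uniform for all $2\le m\le M$ when $\lambda$ is small. If also $\lambda\ne0$, Lemma 1(b) shows that these tables are identifiable with graph $Y\to X$. For any fixed $\lambda\ne0$ the same holds at all large $m$, since $E\chi(h/m)\to\hat q(1)$.

We now reproduce these tables with a forward model. Take $L=M!$. By Lemma 2, $A_L$ has a linear right inverse $R$ with values in the trigonometric polynomials. Since $w_0(x,y)=q(y-x)$, we have $Q_Lw_0=A_L1$. Set

$$p=1+R(Q_Lw_\lambda-Q_Lw_0).$$

Then $A_Lp=Q_Lw_\lambda$, and so $\int p=1$. As $\lambda\to0$, $p\to1$ uniformly, so $p$ is positive for small $\lambda$. For $\lambda\ne0$ it is non-uniform, because $[Y]_L$ is.

Lemma 1(a) gives the first claim. Every $m\le M$ divides $L$, so $A_mp=Q_mw_\lambda$, which gives the second. ∎

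## Appendix D. Proof of Theorem 2

Let $m=2^k$ with $k\ge1$. The grid $m^{-1}\mathbb Z$ cuts the circle into *$X$-bins*, and the grid $\frac13+m^{-1}\mathbb Z$ cuts it into *$Y$-bins*. Together they cut it into alternating *short* and *long* arcs, of lengths $1/(3m)$ and $2/(3m)$. Each bin consists of one arc of each kind.

Distinct arcs have distinct values of $([x]_m,[x-\frac13]_m)$. So positive masses on the arcs, with sum one, define a table with positive marginals. If the ratio of short mass to long mass is the same in all $X$-bins, the table is an IMAN from $X$ to $Y$ whose mechanism is a translation. The same holds with $X$ and $Y$ exchanged. At level $2^k$, the *cause bins* are the bins of the cause in $\sigma_k$.

**Construction.** For $k=1$, give the two cause bins the (short, long) masses $(\frac16,\frac12)$ and $(\frac1{12},\frac14)$. Both ratios are $1/3$. The ratios in the other two bins are $1/6$ and $2/3$. These are neither equal nor reciprocal, so $T_1$ is identifiable.

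On passing from $k$ to $k+1$, each old short arc becomes a long arc. Each old long arc $B$ splits into a short, a long and a short piece. One short piece shares its new cause bin with the middle piece. The other shares its new cause bin with an adjacent old short arc $C$.

Give the latter piece $\theta$ times the mass of $C$. Divide the remaining mass of $B$ between the other short piece and the middle piece in the ratio $\theta:1$. For small $\theta>0$, all masses are positive and every cause bin has ratio $\theta$. The old arcs keep their masses, so halving $T_{k+1}$ gives $T_k$.

**Identifiability for $k\ge2$.** Suppose that the opposite order were also valid. For $m\ge4$, a translation taking one pair of adjacent residues to another preserves their order. So the ratio would be constant in the effect bins too.

The masses of successive long arcs would then form a geometric progression around the circle. All long arcs would have equal mass, and so would all short arcs. This property passes from each level to the previous one, and it fails for $k=1$. ∎

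## Appendix E. Proof of Theorem 3

Let $x_j$, $j\in\mathbb Z_m^k$, be the centers of the grid cubes. Let $E_j$ denote expectation given that $X$ lies in cube $j$, and let $\operatorname{avg}$ denote the unweighted average over $j$. For an integer $l\ne0$, put

$$\phi_l(x)=E[\chi(lY)\mid X=x].$$

This is a $C^1$ function. Error terms refer to $m\to\infty$ with $l$ fixed, and are uniform in $x$ and $j$.

**Step 1: removing the quantization of $Y$.** Fix $x$, and let

$$\xi(y)=w(x,y)\chi(ly),\qquad S(u)=\frac1m\sum_{v=0}^{m-1}\xi\Big(\frac{v+u}m\Big).$$

Then $\int_0^1S=\int\xi=p(x)\phi_l(x)$. Each $S(u)$ is a midpoint sum of a periodic $C^1$ function, so $S(u)=\int\xi+o(1/m)$ uniformly in $u$. Put $\gamma=\int_0^1\chi(-lu/m)\,du$, which tends to $1$. Then

$$\int w(x,y)\,\chi(l[y]_m/m)\,dy=\int_0^1\chi(-lu/m)S(u)\,du=\gamma\!\int\!\xi+\int_0^1\big(\chi(-lu/m)-1\big)\Big(S(u)-\!\int\!\xi\Big)du.$$

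The last integral is $o(m^{-2})$. Since $p$ is bounded below,

$$E_j\,\chi(l[Y]_m/m)=\gamma\,E_j\phi_l(X)+o(m^{-2}). \tag{8}$$

**Step 2: comparison with a nearest table.** Take a table (3) at distance $\delta_m$, and put $s_l=\sum_vs(v)\chi(lv/m)$. Let $P_j$ be the probability of cube $j$. We have $\sum_j|P_j-t(j)|\le\delta_m$, and hence

$$\sum_jP_j\,\big|E_j\chi(l[Y]_m/m)-s_l\,\chi(lF(j)/m)\big|\le2\delta_m.$$

Put $z_l=s_l/\gamma$. Since $P_j\ge m^{-k}\min p$, equation (8) gives

$$\operatorname{avg}\big|E_j\phi_l(X)-z_l\,\chi(lF(j)/m)\big|=O(\delta_m)+o(m^{-2}). \tag{9}$$

Moreover $E_j(X-x_j)=O(m^{-2})$, so Taylor's formula gives

$$E_j\phi_l(X)=\phi_l(x_j)+o(1/m). \tag{10}$$

**Step 3: proof of (i).** Work along a sequence of levels with $m\delta_m\to0$. Taking moduli in (9) and using (10) shows that $|\phi_l|$ is constant. Let $\Lambda$ be the set of $l\neq0$ for which this constant is positive. If $\Lambda$ is empty, then $w(x,y)=p(x)$, and both parts hold with $a=0$.

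For $l\in\Lambda$, put $\beta_j=E_j\phi_l(X)/|E_j\phi_l(X)|$ and $\zeta=z_l/|z_l|$. These are defined for large $m$. By (9),

$$\operatorname{avg}\big|\beta_j-\zeta\,\chi(lF(j)/m)\big|=O(\delta_m)+o(m^{-2}). \tag{11}$$

The $m$th power map is $m$-Lipschitz on the unit circle, and it eliminates the unknown mechanism $F$:

$$\operatorname{avg}\big|\beta_j^m-\zeta^m\big|=O(m\delta_m)+o(1/m). \tag{12}$$

Write $\phi_l=|\phi_l|\,\chi(\vartheta)$ with $\vartheta:\mathbb R^k\to\mathbb R$ of class $C^1$. By (10), $\beta_j^m=\chi(m\vartheta(x_j))+o(1)$. Comparing adjacent cubes in direction $r$ in (12) gives

$$\operatorname{avg}\big|\chi(\partial_r\vartheta(x_j))-1\big|\to0.$$

So the continuous function $\partial_r\vartheta$ is integer valued, hence constant. Thus $\phi_l(x)=c_l\,\chi(a_l\cdot x)$ with $a_l\in\mathbb Z^k$.

For $l,l'\in\Lambda$, raise the terms of (11) for $l$ to the power $l'$, and those for $l'$ to the power $l$. The factors containing $F$ agree. Hence $\chi((l'a_l-la_{l'})\cdot x)$ is constant, and $a_l/l$ does not depend on $l\in\Lambda$.

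Write this rational vector as $a/b$, with $b$ its least common denominator. Then $b$ divides every $l\in\Lambda$. The Fourier series of $w/p$ therefore contains only powers of $\chi(by-a\cdot x)$, which is (4).

**Step 4: proof of (ii).** Work along a sequence with $m^2\delta_m\to0$. Step 3 applies. Fix $l\in\Lambda$.

Let $\tau$ be uniform on $[-\frac1{2m},\frac1{2m}]^k$, so that its covariance matrix is $I/(12m^2)$. Put $\kappa=E\chi(a_l\cdot\tau)$, which is real and equals $1+O(m^{-2})$. With $D=a_l\cdot\nabla\log p$,

$$E_j\chi(a_l\cdot(X-x_j))-\kappa=\frac{E\big[(p(x_j+\tau)-p(x_j))(\chi(a_l\cdot\tau)-\kappa)\big]}{E\,p(x_j+\tau)}=\frac{2\pi\mathrm i\,D(x_j)}{12m^2}+o(m^{-2}).$$

The number $\chi(m\,a_l\cdot x_j)$ does not depend on $j$. So, for a unit complex number $C_m$ independent of $j$,

$$\beta_j^m=C_m\Big(1+\frac{2\pi\mathrm i\,D(x_j)}{12m}\Big)+o(1/m).$$

The right side of (12) is now $o(1/m)$. Hence the average of $|D(x_j)-D(x_{j'})|$ over all pairs $j,j'$ tends to zero, and $D$ is constant. It is a directional derivative of a periodic function, so its integral is zero. Therefore $D\equiv0$ and $a\cdot\nabla p\equiv0$. ∎

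## Appendix F. Proof of Theorem 4

Condition 3 clearly implies condition 1.

**Condition 1 implies condition 2.** Suppose that $\mathcal P$ is infinite. Then one graph $G$ occurs at infinitely many primes, and we consider only those primes. Every topological order of $G$ is valid for their tables. Choose one that lists the set $S$ of parentless vertices first, followed by a vertex $i$.

The variables $[X_s]_m$, $s\in S$, are mutually independent. Letting $m\to\infty$ shows that $X_S$ has a product density $p=\prod_sp_s$.

The marginal density of $(X_S,X_i)$ is positive and $C^1$, and has $\delta_m=0$ infinitely often. By Theorem 3 it has the form (4), with

$$\sum_{s\in S}a_s(\log p_s)'(x_s)\equiv0.$$

Integrating out all coordinates but one shows that $p_s$ is uniform whenever $a_s\ne0$. Also $a\neq0$, since $i$ has a parent. Integrating (4) over the cells shows that the table of $(X_S,X_i)$ has the form

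$$\Psi(bv-a\cdot z)\prod_{r:\,a_r=0}P([X_r]_m=z_r),\qquad z\in\mathbb Z_m^S,\ v\in\mathbb Z_m,$$

for a function $\Psi$ on $\mathbb Z_m$.

Fix $s$ with $a_s\ne0$, and take one of our primes $m>|a_s|$. Then $a_s$ is invertible modulo $m$. So the conditional laws of $z_s$ given the other coordinates of this table are translates of one another. Summing over $z_s$ shows that those other coordinates are mutually independent.

Consequently the order $S\setminus\{s\},\,i,\,s$, followed by the remaining vertices as before, is valid. In its graph $i$ has no parent. This contradicts identifiability with graph $G$.

**Condition 2 implies condition 3.** Take the noise densities of Lemma 4 for $L=\prod_{m\in\mathcal P}m$. Then $A_m1$ is uniform for every $m\in\mathcal P$.

*Claim.* For every finite set $\mathcal R$ of primes, the map $u\mapsto(A_mu)_{m\in\mathcal R}$ sends the trigonometric polynomials of mean zero onto all tuples of arrays that each have sum zero.

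By Lemma 2, every zero-sum array at level $\prod_{m\in\mathcal R}m$ is attained. So if a tuple $(\Phi_m)$ is orthogonal to the range, then $\sum_m\Phi_m([x]_m)$ is constant on $[0,1)^d$. For $0<j<m$, the hyperplane $x_r=j/m$ is a grid boundary for $m$ and for no other prime. Hence $\Phi_m$ has no jump across it. Every $\Phi_m$ is therefore constant, which proves the claim.

*The primes in $\mathcal P$.* The tables (5) tend to the uniform table as $\varepsilon\to0$. Apply a linear right inverse from the claim to their differences from the uniform tables, and add $1$. For small $\varepsilon$ this gives a positive trigonometric polynomial density $p$ with

$$A_mp=T^m_{\Gamma(m),\varepsilon}\qquad\text{for all }m\in\mathcal P. \tag{13}$$

*The other primes.* Fix this $\varepsilon$. Let $\mathcal A$ be the set of positive densities in the space $\mathcal B$ of Appendix B that satisfy (13). It is a nonempty open subset of a closed affine subspace of finite codimension. It is thus a Baire space without isolated points.

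Let $m\notin\mathcal P$ be prime. By the claim for $\mathcal P\cup\{m\}$, the continuous map $A_m$ from $\mathcal A$ to the simplex of tables is open.

There are finitely many orders and mechanisms at level $m$. So the IMANs form a finite union of polynomial images of a product of $d$ simplices. That product has dimension $d(m-1)<m^d-1$. The IMANs therefore form a closed set with empty interior, and its preimage in $\mathcal A$ is nowhere dense.

By Baire's theorem, some non-uniform $p\in\mathcal A$ avoids these preimages for all primes $m\notin\mathcal P$. The resulting walk $w$ is identifiable with graph $X_1\to\cdots\to X_d$ by Lemma 1(a). By (13) and Lemma 3, $\Gamma_w=\Gamma$. ∎
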